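# Poachers Who Remember: The Quasi-Polynomial Cost of Learning Quantal Response Populations in Green Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Patrols change where and whether poachers attack. Hindsight regret guarantees for Green Security Games (GSGs) hold the attacks fixed, so they leave this effect out. We study poachers who respond to the empirical frequency of all past patrols. The defender knows only that their behavior is within $\delta$ of some unknown mixture of quantal response models of bounded sensitivity. She competes with the best dynamic policy that knows the poachers. We assume that she knows her own payoffs, that her team may wait in place, and that the patrol post is not a target.

(I) In every park with $N$ targets, average regret $\varepsilon$ is attainable in $(N/\varepsilon)^{O(\log(1/\varepsilon))}$ days, provided $\delta$ is at most the reciprocal of such a quantity. (II) For small $\varepsilon$, both requirements are optimal up to the constant in the exponent. This holds for pure deterrence payoffs in every grid park with at least three cells and patrol length $T\ge\log(1/\varepsilon)+3$. The requirement on $\delta$ is necessary for horizons up to $\exp((T/\varepsilon)^c)$. (III) For a fixed park with at least three cells, fixed $T\ge5$ and $\delta=0$, the worst-case regret over $D$ days is $D^{2/3+o(1)}$. Our bounds concern days of play, not running time.

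## KEYWORDS

Green Security Games; Online Learning; Policy Regret; Quantal Response; Wildlife Protection

## 1 INTRODUCTION

A ranger team covers only a small part of a wildlife park each day. Much of its value comes from what poachers conclude after watching it over time. GSGs model such poachers as a heterogeneous population of boundedly rational agents who react to earlier patrols [7, 17].

Gholami et al. [8] point out that historical data give an unreliable picture of these agents. Their MINION algorithm hedges between a learned model and an online learner, and its regret is measured against the realized attacks. Their experiments also include quantal response (QR) poachers who react to the empirical patrol strategy. Against such poachers, hindsight regret does not measure how well the park is protected, because other patrols would have produced other attacks. If the defender only wants to prevent attacks, every policy has hindsight regret zero.

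This leaves two questions. How long must a defender play to match one who knows the poachers? How accurate must her prior knowledge of their behavior be? Experiments are expensive here, because moving the empirical strategy by a constant amount takes a constant fraction of the time already elapsed.

We make three contributions, under the assumptions of Section 3. First, we give an algorithm for arbitrary mixtures of QR types of bounded sensitivity. It needs $(N/\varepsilon)^{O(\log(1/\varepsilon))}$ days and tolerates a model error of the reciprocal order (Theorem 4.6). After a change of variables, the Taylor coefficients of each degree form a probability distribution. The defender can sample from it while barely moving her empirical strategy.

Second, we prove lower bounds on both the time and the accuracy, for pure deterrence payoffs and $T\ge\log(1/\varepsilon)+3$ (Theorem 5.1). They match on grid parks. In particular, with $M$ poachers, an exact model class and $C\sqrt{\log D}\le T\le D^c$, the minimax regret on a grid park with at least three cells is

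$$MD\exp\Big(-\Theta\big(\min\{\sqrt{\log D},\ \log D/\log T\}\big)\Big).$$

Third, we show that when the park and $T$ are fixed and $D\to\infty$, the optimal exponent of $D$ is $2/3$ (Theorems 4.7 and 5.5).

## 2 RELATED WORK

Within GSGs, Yang et al. [17] model a population of poachers who follow the subjective utility QR model [11]. Fang et al. [7] let the population respond to past strategies and show the benefit of planning ahead. Haghtalab et al. [9] learn a single attacker model from three strategies. Sinha et al. [15] give PAC bounds for independently sampled strategies. These works do not bound the regret of learning an arbitrary population with unbounded memory.

In repeated security games, Xu et al. [16] and Gholami et al. [8] use hindsight regret. Recent work on unknown follower types [4] and quantal followers [18] studies learning an optimal commitment. Our objective is a form of policy regret, which is linear against unrestricted adaptive opponents [3].

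Two works are closest to ours. Brown et al. [5] simulate $Q$ best-response queries against a no-regret learner in $\exp(Q)$ rounds. They also show that exponential time can be necessary against mean-based learners. Agarwal and Brown [1] study recommendations to an agent whose preferences depend on its empirical history. They observe that well-separated queries take exponential time. They obtain $\tilde O(D^{3/4})$ regret, against a restricted benchmark, for classes such as bounded-degree polynomials that can be identified in a small neighborhood.

We borrow the idea of local probing from [1]. Our class is infinite-dimensional, and its degree-$k$ truncation has about $N^k$ coefficients. To reach the optimal horizon we sample these coefficients instead of estimating them all.

We also use several known techniques: sampling from marginals [10], compressing a choice model by sampling [6], and Gaussian lower bounds for adaptive linear measurements [2, 13]. Section 4.3 rests on the classical fact that thin Cantor sets can have positive capacity [14].

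## 3 PROBLEM FORMULATION

**Game Description.** The park is a connected undirected graph on $L$ cells, and cell 1 is the patrol post. On each of $D$ days the defender chooses a route of $T$ steps. The targets are the pairs $\langle l,t\rangle$ with $l\ne1$ that lie on some route. We number them $1,\dots,N$ and assume $N\ge1$. Always $N\le LT$. In a *grid park*, whose cells are squares of a planar grid with moves only between touching squares, $N\le T^3$.

Simultaneously, each of $M$ poachers attacks a target or takes option 0, staying home. Let $a_{d,i}$ count those who take option $i$ on day $d$. The defender observes $a_{d,i}$ only at the targets she visits. If $v\in\{0,1\}^N$ marks these targets, her utility is

$$u(v,a)=\sum_{i\ge1}a_i\big(v_iU_i^c+(1-v_i)U_i^u\big),\qquad -\tfrac12\le U_i^u\le U_i^c\le\tfrac12 .$$

Unlike [8], we take the payoffs as known, since $U_i^u$ is never observed. *Pure deterrence* is the case $U_i^c=U_i^u=-1/2$ for all $i$.

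**Defender's Spatio-Temporal Constraints.** A route starts and ends at the post, and consecutive cells are equal or adjacent. Let $P$ be the convex hull of the route vectors. Staying at the post gives $0\in P$. To *play* $y\in P$ is to draw a route with mean $y$.

**Attacker's Behavior.** The *record* is $x_1=0$ and $x_d=(v_1+\dots+v_{d-1})/(d-1)$ for $d\ge2$. It satisfies

$$\|x_{d+1}-x_d\|_\infty\le1/d. \tag{1}$$

Fix a known bound $\lambda\ge1$. A *QR type* has weights $w_0,\dots,w_N\ge0$, not all zero, and sensitivities $\lambda_i\in[0,\lambda]$, with $\lambda_0=0$. At record $x$ it takes option $i$ with probability

$$q_i(x)=\frac{w_ie^{-\lambda_ix_i}}{\sum_{j=0}^Nw_je^{-\lambda_jx_j}}.$$

A *population* is a function $g=\mathbb E[q]$, for any distribution over types. Differentiating gives

$$\|g(x)-g(x')\|_1\le\lambda\|x-x'\|_\infty. \tag{2}$$

An attacker is any randomized rule mapping past routes and attacks to $a_d$. In particular, the poachers may be correlated. The attacker is *$\delta$-close* if some population $g$ satisfies, after every history,

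$$\big\|\mathbb E[a_d\mid\text{history}]/M-g(x_d)\big\|_1\le\delta .$$

This is all that the defender knows about the attacker.

**Defender's Objective.** She minimizes

$$R_D=\sup_\pi\mathbb E_\pi\sum_{d=1}^Du(v_d,a_d)-\mathbb E\sum_{d=1}^Du(v_d,a_d).$$

The supremum is over all policies, and the attacker reacts to whichever policy is deployed. The benchmark thus includes every fixed route and every planner built on a machine learning model.

Logarithms are natural. Unless stated otherwise, $c,C>0$ depend only on $\lambda$ and may change between occurrences.

## 4 PATROL ROUTE PLANNING AGAINST AN UNKNOWN POPULATION

Both of our planners survey the population and then exploit the estimate. We first give the tools they share.

### 4.1 Steering the record

Let $P_b$ be the set of points whose $\ell_\infty$-ball of radius $b$ lies in $P$. Every coordinate of such a point is at least $b$.

**Lemma 4.1.** *Let $\varrho=1/(6\lambda N^2)$. There is $x^\circ\in P_\varrho$ with $\|x^\circ\|_\infty\le1/(3\lambda)$.*

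*Proof.* Fix a shortest-path tree rooted at the post. For a target $i=\langle l,t\rangle$, let $l'$ be the parent of $l$, and call $i'=\langle l',t\rangle$ the parent of $i$. Some route $v^i$ is at $l',l,l'$ at times $t-1,t,t+1$. Let $\bar v^i$ be the same route, except that it stays at $l'$ at time $t$. Then $v^i-\bar v^i=e_i-e_{i'}$, where $e_{i'}=0$ if $l'$ is the post.

Put $x^\circ=\sum_i(v^i+\bar v^i)/(6\lambda N)$, with the remaining weight on route 0. Any $y\in\mathbb R^N$ equals $\sum_i\beta_i(v^i-\bar v^i)$, where $\beta_i$ is the sum of $y$ over $i$ and its descendants. If $\|y\|_\infty\le\varrho$, then $|\beta_i|\le1/(6\lambda N)$. Hence $x^\circ+y$ is a convex combination of routes. □

**Lemma 4.2.** *Suppose that at most $Q$ probes $y_1,y_2,\dots\in P_b$ are chosen adaptively, always with $\sum_j\|y_{j+1}-y_j\|_\infty\le\ell b$. Let $B\ge1$ be an integer and $\eta\in(0,1)$. Within $D_0=\lceil e^{\ell+2}QB\rceil$ days, the defender can estimate each $g(y_j)$ before choosing $y_{j+1}$. With probability at least $1-\eta$, every coordinate of every estimate has error at most*

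$$\sigma=\delta+(\lambda+N/b)\sqrt{\log(4ND_0/\eta)/B}.$$

*Proof.* Call the average of the mixed strategies played so far the *planned record*. Begin by playing $y_1$ for $QB$ days. When the planned record is $y_j$, measure by playing $y_j$ for $B$ days.

Suppose that $d$ days have then elapsed and $y_{j+1}\neq y_j$. Play $y_{j+1}+(d/d')(y_{j+1}-y_j)$ for $d'=\lceil d\|y_{j+1}-y_j\|_\infty/b\rceil$ days. This point lies in $P$, and the planned record becomes $y_{j+1}$. A measurement multiplies the elapsed time by at most $1+1/Q$. A move multiplies it by at most $1+\|y_{j+1}-y_j\|_\infty/b+1/Q$. This gives the time bound.

For $i\ge1$, estimate $g_i(y_j)$ by averaging $a_{d,i}v_{d,i}/(My_{j,i})$ over the measurement. Estimate $g_0$ as one minus the sum of these estimates. Each averaged term lies in $[0,1/b]$ and has conditional mean $\mathbb E[a_{d,i}\mid\text{history}]/M$.

Put $s=\sqrt{\log(4ND_0/\eta)/B}$. Apply Azuma–Hoeffding and a union bound over at most $2ND_0$ events. With probability at least $1-\eta$, each average is within $s/b$ of the average of its conditional means, and the true and planned records differ by at most $s$ after day $B$. By (2), the errors for $i\ge1$ then sum to at most $\delta+\lambda s+Ns/b$. This also bounds the error for $i=0$. □

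**Lemma 4.3.** *Suppose that after $D_0\le D$ days the defender has a function $\hat g$ with $\sup_P\|\hat g-g\|_1\le\eta$ with probability at least $1-\eta$. Then she can achieve*

$$R_D\le M\big[(2\eta+\delta)D+2\lambda D_0\log(eD/D_0)\big].$$

*Proof.* For a sequence of $D$ routes let $J=\sum_du(v_d,g(x_d))$, and define $\hat J$ in the same way from $\hat g$. The expected utility of any policy is within $M\delta D/2$ of $M\,\mathbb EJ$.

The defender finds a sequence maximizing $\hat J$ and follows it from day $D_0+1$. If $\hat g$ is accurate, this sequence is within $\eta D$ of $\max J$. Replacing its first $D_0$ routes changes each of the first $D_0$ terms by at most 1, and each later record by at most $D_0/(d-1)$. By (2), this changes $J$ by at most $2\lambda D_0\log(eD/D_0)$. The failure event costs at most $\eta D$. □

### 4.2 Large parks: planning by sampling coefficients

Use the coordinates $z_j=1-e^{-\lambda(x_j-x_j^\circ)}$ for $j\ge1$, together with a free variable $z_0$. Write $x(z)$ for the inverse map. For $x\in P$ and $j\ge1$ we have $1-e^{1/3}\le z_j\le1-e^{-\lambda}$. Thus $|z_j|\le r:=1-e^{-\lambda}$.

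**Lemma 4.4.** *For every population there are probability distributions $A_m$ on $\{0,\dots,N\}^{m+1}$, symmetric in their last $m$ coordinates, such that for $\|z\|_\infty<1$,*

$$\frac{g_i(x(z))}{1-z_i}=\sum_{m\ge0}F_{m,i}(z),\qquad F_{m,i}(z)=\sum_{j_1,\dots,j_m}A_m(i,j_1,\dots,j_m)\,z_{j_1}\cdots z_{j_m}. \tag{3}$$

*Proof.* Fix a type, and put $p=q(x^\circ)$ and $\alpha_j=\lambda_j/\lambda\in[0,1]$. Then

$$\frac{q_i}{1-z_i}=\frac{p_i(1-z_i)^{-(1-\alpha_i)}}{1-\sum_jp_j\big(1-(1-z_j)^{\alpha_j}\big)}.$$

For $\alpha\in[0,1]$, both $(1-z)^{-(1-\alpha)}$ and $1-(1-z)^\alpha$ have nonnegative Taylor coefficients. The second is at most $z$ on $[0,1)$. Expanding the denominator geometrically therefore gives an absolutely convergent series with nonnegative coefficients.

At $z=(s,\dots,s)$, the left sides sum over $i$ to $1/(1-s)$. So the coefficients of each degree, summed over $i$, total 1. Average over types, and divide each monomial's coefficient equally among its orderings. □

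We write $A_m(i,j_1,\dots,j_s)$, with $s\le m$, for the marginal probability of a prefix.

**Lemma 4.5.** *Let $k\ge\max\{m,1\}$, $K=4k$ and $0<h\le(2K)^{-2}$. Any marginal of $A_m$ can be computed to within $4(eh)^k$ from estimates of $g$ at $2^k(K+1)$ or fewer points. These points are within $2Kh$ of $x^\circ$, and coordinate error $\sigma\le(Kh)^{K+1}$ suffices.*

*Proof.* Fix $\omega\in[-1,1]^{N+1}$. By (3),

$$\frac{g_i(x(s\omega))}{1-s\omega_i}=\sum_ls^lF_{l,i}(\omega),\qquad |F_{l,i}(\omega)|\le1.$$

Probe at $s=0,h,\dots,Kh$. These points are within $2Kh$ of $x^\circ$. At each of them we obtain the degree-$K$ truncation of the series to within $2\sigma+2(Kh)^{K+1}\le4(Kh)^{K+1}$.

A polynomial of degree $K$ bounded by 1 on $\{0,\dots,K\}$ has coefficients at most $2^{K+1}$. Indeed, in Newton's formula its $l$th difference is at most $2^l$, and the absolute coefficients of $\binom tl$ sum to 1. Interpolation therefore gives $F_{m,i}(\omega)$ to within

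$$4(2Kh)^{K+1}h^{-k}\le4h^k,$$

where we used $2Kh\le\sqrt h$. This settles $m=0$.

For $m\ge1$, let $(f_1,\dots,f_m)=(e_{j_1},\dots,e_{j_s},\mathbf 1,\dots,\mathbf 1)$. Polarization gives

$$A_m(i,j_1,\dots,j_s)=\frac{m^m}{m!}\,\mathbb E_{\xi\in\{\pm1\}^m}\Big[\xi_1\cdots\xi_m\,F_{m,i}\Big(\frac1m\sum_l\xi_lf_l\Big)\Big].$$

This uses $2^m$ directions and multiplies the error by at most $e^m$. □

**Algorithm 1: The SURVEY Algorithm** (parameters $k,W,h,B$)

1. For each $m=0,\dots,k$, build $W$ tuples of length $m+1$, one index at a time.
2. To extend a prefix, estimate the marginals of its $N+1$ extensions by Lemma 4.5. Carry out all probes in a single run of Lemma 4.2.
3. Draw the next index in proportion to the positive parts of these estimates, or uniformly if all of them vanish.
4. Let $\hat A_m$ be the empirical distribution of the $W$ tuples. Define $\hat g$ by (3), using $\hat A_m$, degrees $m\le k$ and $z_0=0$.
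5. Follow the plan of Lemma 4.3.

**Theorem 4.6.** *Consider any park, any payoffs and $\varepsilon\in(0,1/2]$. Suppose that*

$$D\ge(N/\varepsilon)^{C\log(1/\varepsilon)}\qquad\text{and}\qquad\delta\le(N/\varepsilon)^{-C\log(1/\varepsilon)}.$$

*Then SURVEY, with suitable parameters, has $R_D\le\varepsilon MD$ against every $\delta$-close attacker.*

*Proof.* Let $\eta=\varepsilon/4$. Take the least $k\ge2$ with $2r^{k+1}/(1-r)\le\eta/2$, so $k\le C\log(1/\varepsilon)$. Put $K=4k$ and

$$W=\lceil CN\varepsilon^{-3}\rceil,\qquad Q=(k+1)^2W(N+1)2^k(K+1),\qquad h=\frac{\varrho}{4KQ}.$$

There are at most $Q\le(N/\varepsilon)^C$ probes, and $h\le(2K)^{-2}$.

*The marginals are accurate.* Every probe is within $\varrho/(2Q)$ of $x^\circ$. So Lemma 4.2 applies with $b=\varrho/2$ and $\ell=2$. The required accuracy satisfies $(Kh)^{K+1}\ge(N/\varepsilon)^{-O(k)}$. Under the hypothesis on $\delta$, it is attained with probability at least $1-\eta/3$ for some $B$ and $D_0$ of size $(N/\varepsilon)^{O(k)}$. Every marginal then has error at most $\gamma=4(eh)^k$.

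*The tuples are nearly exact samples.* Construct ideal tuples alongside the actual ones. At each draw, give the ideal index its true conditional law given the ideal prefix. Couple it maximally with the actual index, conditionally on the whole past. The ideal tuples are then independent, with laws $A_m$.

If the two prefixes agree and the current estimates are accurate, the two conditional laws are within total variation $(N+1)\gamma/A_m(\text{prefix})$. There are at most $(N+1)^k$ prefixes, so the expectation of this bound over the ideal prefix is at most $(N+1)^{k+1}\gamma$. Note that $e(N+1)h\le1/Q$. The probability that all estimates are accurate and some draw disagrees is therefore at most

$$(k+1)^2W(N+1)^{k+1}\gamma\le4Q^{1-k}\le\eta/3 .$$

*The samples determine $g$.* For $c,\omega\in[-1,1]^{N+1}$, consider the function $c_i\omega_{j_1}\cdots\omega_{j_m}$ of a tuple. It is bounded by 1 and is $(k+1)$-Lipschitz in $(c,\omega)$ for the $\ell_\infty$ norm. Apply Hoeffding's inequality on a net of size $(Ck/\varepsilon)^{2N+2}$. With probability at least $1-\eta/3$, all these empirical means over the ideal tuples are within $\eta(1-r)/4$ of their expectations, for all $m\le k$.

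On $P$ we have $\|z\|_\infty\le r$ and $|1-z_i|\le2$. Writing the $\ell_1$ norm as a maximum over $c$ gives

$$\sup_P\|\hat g-g\|_1\le2\sum_{m\le k}r^m\frac{\eta(1-r)}4+2\sum_{m>k}r^m\le\eta .$$

This holds with probability at least $1-\eta$. The hypotheses ensure $\delta\le\varepsilon/4$ and $D\ge CD_0/\varepsilon^2$, so Lemma 4.3 finishes the proof. □

### 4.3 Fixed parks: planning along a Cantor set

When $D$ is very large relative to the park, the defender can afford to probe throughout $P$. A product of Cantor sets allows stable interpolation while keeping her tour of bounded length.

**Theorem 4.7.** *Fix the park, $T$ and $\alpha\in(0,1)$. For any payoffs, $D\ge2$ and $\delta\in[0,1]$, some defender achieves*

$$R_D\le C'M\big(D^{2/3+\alpha}+\delta^{1-\alpha}D\big)$$

*against every $\delta$-close attacker. Here $C'$ depends on the park, $T$, $\lambda$ and $\alpha$.*

*Proof.* Let $\rho\le1/(4\lambda)$ be a positive constant, chosen below. The set $(1-\rho)P+\rho x^\circ$ lies in $P_{\rho\varrho}$. Choose finitely many centers $y$ in it so that every point of $P$ is within $2\rho$ of a center. Put $\beta=2^{-N-1}$ and, for an integer $I\ge1$,

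$$\mathcal C=\Big\{\sum_{l=1}^Ic_l\beta^l:c_l\in\{0,1\}\Big\},\qquad K=|\mathcal C|=2^I.$$

Probe all points of $y+(\rho\varrho/2)\,\mathcal C^N$, for every center $y$. These points lie in $P_{\rho\varrho/2}$. A depth-first tour of the digit tree of $\mathcal C^N$ has length at most $2\sum_l2^{Nl}\beta^l\le2$. Hence Lemma 4.2 applies with $\ell$ independent of $I$.

For $c\in\mathcal C$, exactly $2^{I-l}$ points first differ from $c$ in digit $l$. Each is at distance at least $\beta^l/2$. Therefore $\prod_{c'\ne c}|c-c'|\ge(\beta^2/2)^K$. It follows that tensor Lagrange interpolation on the probes of $y$ amplifies errors by at most $C_1^K$ within distance $2\rho$ of $y$. By rescaling, $C_1$ does not depend on $\rho$ or $K$.

If all $|\operatorname{Im}x_j|\le1/\lambda$, every term in a QR denominator has argument in $[-1,1]$. So $g$ is analytic there, with $\|g\|_1\le1/\cos1<2$. By Cauchy's estimate, its Taylor polynomial at $y$ of total degree $K-1$ has error at most $4(2\lambda\rho)^K$ within distance $2\rho$. Interpolation reproduces this polynomial. Using the nearest center for each point, we obtain

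$$\sup_P\|\hat g-g\|_1\le C_2^K(\sigma+\rho^K),$$

where $C_2\geq 2$ does not depend on $\rho$ or $K$.

Now fix $\rho\le C_2^{-4/\alpha}$. Put $\sigma_0=\delta+D^{-1/3}$. We may assume $\sigma_0<1$, since the claim is otherwise trivial. Let $K\ge2$ be the least power of two with $\rho^K\le\sigma_0$. Then $C_2^K\le C_2^2\sigma_0^{-\alpha/2}$, and there are $O(\log^ND)$ probes.

Take $B=\lceil D^{2/3}\rceil$ and failure probability $1/D$. Then $D_0=O(D^{2/3}\log^ND)$ and $\sigma\le\delta+O(D^{-1/3}\sqrt{\log D})$. Lemma 4.3 gives the claim for large $D$, and $C'$ covers the remaining $D$. □

## 5 LOWER BOUNDS

Throughout this section the payoffs are pure deterrence and $L\ge3$. The $M$ poachers move as one group. The bounds hold even if the defender observes every attack.

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds in every park with $L\ge3$ and pure deterrence payoffs. Let $\varepsilon\le\varepsilon_0$, $T\ge\log(1/\varepsilon)+3$, $D\ge2$ and $H=(T/\varepsilon)^{\log(1/\varepsilon)}$. Suppose that either*

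*(a) $D\le H^c$, with any $\delta\ge0$; or*

*(b) $\delta\ge H^{-c}$ and $D\le\exp((T/\varepsilon)^c)$.*

*Then every defender has $R_D\ge\varepsilon MD$ against some $\delta$-close attacker.*

Put

$$k=\lfloor\tfrac14\log(1/\varepsilon)\rfloor,\qquad n_0=\lfloor(T-3)/2\rfloor\ge2k,\qquad Y=\max\{n_0,2^k\},\qquad\delta'=Y^{-k/40}.$$

We take $k$ large, and $o(1)$ means convergence to zero as $k\to\infty$, uniformly in everything else. We have $Y\ge(T/\varepsilon)^{1/12}$. So for small $c$, both hypotheses imply $\log D\le Y^{1/8}$. Moreover, (a) implies $D\delta'=o(1)$, and (b) implies $\delta\ge\delta'$.

We distinguish two cases.

- *Long patrols* ($n_0\ge2^k$): set $n=n_0$, $\mu=1$ and $\nu=0$.
- *Short patrols* ($n_0<2^k$): set $n=2k$, $\mu=2^{-0.9k}/k$ and $\nu=1/k$.

### 5.1 A family of populations

The park has two cells besides the post that are within distance 2 of the post and of each other. Call them $+$ and $-$. For $j\le n$, let $(j,\pm)$ be the two corresponding targets at time $2j+1$. Always $x_{j,+}+x_{j,-}\le1$. For each $s\in\{\pm1\}^n$, some route $v^s$ visits every $(j,s_j)$.

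Our types use only these $2n$ targets and option 0. Their weights $p$ sum to 1, and their sensitivity at each target is $\log2$. In this section put $z_i=1-2^{-x_i}\in[0,1/2]$ and $z_0=0$. Then

$$q_i=\frac{p_i(1-z_i)}{1-\langle p,z\rangle}. \tag{4}$$

A *single-site type* has $p_0=1/4$ and $p_i=3/4$ for one target $i$. It stays home with probability $\phi(x_i)$, where $\phi(y)=2^y/(2^y+3)$. This function is increasing and convex on $[0,1]$, and $\Delta:=\phi(0)+\phi(1)-2\phi(1/2)>0.009$. For $y\ge y'\ge0$ with $y+y'\le1$,

$$\phi(0)+\phi(1)-\phi(y)-\phi(y')\ \ge\ \Delta(1-y)\ \ge\ \tfrac\Delta2\big((1-y)+y'\big). \tag{5}$$

For $y\le1/2$ the first inequality follows from monotonicity. For $y\ge1/2$, use $y'\le1-y$ and the convexity of $\phi(y)+\phi(1-y)$.

A *parity type* is given by a $k$-subset $S\subseteq[n]$ and signs $\xi\in\{\pm1\}^S$. It has $p_0=1/2$ and weight $1/(2k)$ on each $(j,\xi_j)$ with $j\in S$. Write $\xi_S=\prod_{j\in S}\xi_j$ and $\Gamma=\binom nk$.

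Let $\kappa=10^{-3}$. For $\theta\in[-1,1]^\Gamma$, the population $g^\theta$ spreads mass $1-\kappa$ uniformly over the single-site types. It gives mass $\kappa(1+\theta_S\xi_S)/(\Gamma2^k)$ to the parity type $(S,\xi)$. Thus

$$g^\theta=g^0+\frac\kappa\Gamma\sum_S\theta_S\Psi_S,\qquad\Psi_S=\mathbb E_\xi\big[\xi_S\,q^{S,\xi}\big],\qquad\|\Psi_S\|_1\le1. \tag{6}$$

We use (6) to define $g^\theta$ for all $\theta\in\mathbb R^\Gamma$. For $x\in P$, let $\hat s=\hat s(x)$ select the more heavily covered target in each pair, with ties going to $+$.

**Lemma 5.2.** *There is $\tau\ge(8e)^{-k}/2$ such that for all $\theta\in[-1,1]^\Gamma$, all $s$ and all $x\in P$,*

$$g_0^\theta(v^s)-g_0^\theta(x)\ge\frac{\kappa\tau}\Gamma\sum_S\theta_S(s_S-\hat s_S).$$

*Proof.* Let $\ell$ be the $\ell_1$ distance from $x$ to $v^{\hat s}$ on the $2n$ targets. By (5), moving from $x$ to $v^{\hat s}$ raises the single-site contribution to $g_0^\theta$ by at least $(1-\kappa)\Delta\ell/(4n)>2\kappa\ell/n$.

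For any parity type, $|\partial q_0/\partial x_i|\le q_i\le2p_i$. The mean of $p_i$ over the parity types is at most $1/(2n)$. Their contribution therefore changes by at most $\kappa\ell/n$. Hence $g_0^\theta(x)\le g_0^\theta(v^{\hat s})$.

By symmetry, $g_0^0(v^s)$ does not depend on $s$. If $\xi$ agrees with $s$ in exactly $j$ places, then $q_0^{S,\xi}(v^s)=\frac12(1-j/(4k))^{-1}$ and $\xi_S=(-1)^{k-j}s_S$. So $\Psi_{S,0}(v^s)=\tau s_S$, where

$$\tau=2^{-k-1}\sum_{j=0}^k\binom kj\frac{(-1)^{k-j}}{1-j/(4k)}=\frac{2^{-k-1}\,k!\,(4k)^{-k}}{\prod_{j=0}^k(1-j/(4k))}\ge\tfrac12(8e)^{-k}.$$

Substituting in (6) proves the lemma. □

### 5.2 Hiding the best route

Draw $s$ uniformly, and set $\theta_S=\mu s_S+\nu Z_S$ with independent standard Gaussians $Z_S$.

**Lemma 5.3.** *For each $\theta$ there is a map $\tilde g^\theta$ from records to distributions over options, with two properties.*

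*(i) If $\|\theta\|_\infty\le1$, then $\sup_P\|\tilde g^\theta-g^\theta\|_1\le\delta'$.*

*(ii) Let any defender play against $\tilde g^\theta$, with $\log D\le Y^{1/8}$. The joint law of $s$ and her routes is within total variation $o(1)$ of a law under which $s$ is uniform and independent of the routes.*

*Proof for long patrols.* Let $\tilde g^\theta(x)=g^0(x)$ if $\|g^\theta(x)-g^0(x)\|_1\le\delta'$, and let $\tilde g^\theta(x)=g^\theta(x)$ otherwise. This gives (i).

We use the following tail bound [12, Theorem 9.23]. If $f$ is a nonzero polynomial of degree at most $k$ in independent uniform signs, and $t\ge(2e)^{k/2}$, then

$$\Pr\big(|f|\ge t\|f\|_2\big)\le\exp\big(-kt^{2/k}/(2e)\big).$$

For fixed $x$, each coordinate of $g^\theta(x)-g^0(x)$ is a polynomial of degree at most $k$ in $s$. By (6), its $L^2$ norm is at most $\Gamma^{-1/2}$. Take $t=\Gamma^{1/4}$. Since $\Gamma\ge(n/k)^k$ and $n\ge2^k$, we have $(2n+1)\Gamma^{-1/4}\le\delta'$. Hence

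$$\Pr_s\big(\tilde g^\theta(x)\ne g^0(x)\big)\le(2n+1)\,e^{-\sqrt{nk}/(2e)}.$$

Run the defender against $g^0$, independently of $s$. This run can be coupled with the run against $\tilde g^\theta$ until the two responses differ. A union bound over its $D\le\exp(n^{1/8})$ records proves (ii).

*Proof for short patrols.* We arrange that the defender learns only a few linear functionals of $\theta$.

*Anchors.* Put $h=2^{-k/4}$. We use the rounding behind the classical Freudenthal triangulation. For $z\in[0,1/2]^{4k}$ and $w\in\mathbb Z^{4k}$, let $\beta_w(z)$ be the probability that $\lfloor z/h+\zeta\mathbf 1\rfloor=w$, with $\zeta$ uniform on $[0,1)$. Each coordinate jumps at most once as $\zeta$ varies, so at most $4k+1$ of these weights are positive. Also $|\beta_w(z)-\beta_w(z')|\le\|z-z'\|_1/h$.

The *anchor* of $z$ is $hw$ for a $w$ of largest weight, with ties broken by a fixed rule. It is within $\ell_\infty$ distance $h$ of $z$. If $\|z-z'\|_1<h/(4k+1)$, the anchor of $z'$ has positive weight at $z$. So an open $\ell_1$-ball of this radius produces at most $4k+1$ anchors.

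By (1), the record travels a total $\ell_1$ distance of at most $4k(1+\log D)$ in the $z$ coordinates. Start a new ball whenever it leaves the current one. Since $\log D\le2^{k/8}$, every run meets at most

$$(4k+1)\Big(1+\frac{4k(4k+1)(1+\log D)}h\Big)\le\frac{2^{k/2}}{4k+1}$$

anchors.

*The response.* Let $I=\lfloor k/8\rfloor$. To define $\tilde g^\theta(x)$, evaluate at $z$ the degree-$I$ Taylor polynomial of $g^\theta$ at the anchor of $z$. Then take an $\ell_1$-nearest probability vector, again by a fixed rule.

Suppose $\|\theta\|_\infty\le1$. By (4), $g^\theta$ is analytic with $\|g^\theta\|_1\le16$ on the complex polydisc of radius $1/4$ about any anchor. Cauchy's estimate bounds the Taylor error by $32(4h)^{I+1}$. Projection at most doubles it. The result is at most $2^{-k^2/40}=\delta'$, which proves (i).

*The information.* Each anchor has $(4k+1)\binom{4k+I}I$ Taylor coefficients, and $\binom{4k+I}I\le(33e)^{k/8}\le2^k$. Each coefficient is a known affine function of $\theta$. Fix the random seeds of the defender and the attacker. The entire run is then determined by at most $Q=\lfloor2^{3k/2}\rfloor$ adaptively chosen linear measurements of $\theta$.

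We have $Q<\Gamma$, because $\Gamma\ge4^k/(2k+1)$. By Gram–Schmidt and padding, we may assume that there are exactly $Q$ measurements, in orthonormal directions $f_1,\dots,f_Q$. Put $\chi_s=(s_S)_S$. Given $s$ and the earlier answers, answer $j$ is Gaussian with mean $\mu\langle f_j,\chi_s\rangle$ and variance $\nu^2$.

Let $\mathbb P_s$ be the law of the seeds and answers given $s$. Let $\mathbb P_0$ be their law when $\theta=\nu Z$. The characters $s_S$ are orthonormal, so $\mathbb E_s\langle f,\chi_s\rangle^2=1$ for every unit vector $f$, where $\mathbb E_s$ averages over uniform $s$. The chain rule gives

$$\mathbb E_s\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_s)=\frac{\mu^2}{2\nu^2}\,\mathbb E_{\mathbb P_0}\sum_j\mathbb E_s\langle f_j,\chi_s\rangle^2=\frac{\mu^2Q}{2\nu^2}\le2^{-0.3k}.$$

Pinsker's inequality proves (ii). □

*Proof of Theorem 5.1.* Let $\mathcal G$ be the event that

$$\|\theta\|_\infty\le1\qquad\text{and}\qquad\max_{s'}\Big|\frac\nu\Gamma\sum_SZ_Ss'_S\Big|\le\frac\mu8 .$$

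For long patrols it always holds. For short patrols, the first condition fails with probability at most $2\Gamma e^{-k^2/8}$. The second involves $4^k$ Gaussians, each allowed at least $2^{0.1k}/(8\sqrt{2k+1})$ standard deviations. So $\Pr(\mathcal G)=1-o(1)$.

Condition on $\mathcal G$. In case (a) the attacker follows $g^\theta$. In case (b) the attacker follows $\tilde g^\theta$. Either attacker is $\delta$-close.

Let $X_d=\Gamma^{-1}\sum_Ss_S\hat s_S(x_d)\in[-1,1]$. Its mean is zero when $s$ is uniform and independent of the routes. By Lemma 5.3(ii), $\mathbb E[X_d\mid\mathcal G]=o(1)$ against $\tilde g^\theta$. The same holds in case (a), because the two games can be coupled with failure probability at most $D\delta'=o(1)$. Lemma 5.2 now gives

$$\mathbb E\big[g_0^\theta(v^s)-g_0^\theta(x_d)\mid\mathcal G\big]\ge\kappa\tau\big(\mu(1-o(1))-\mu/4\big)\ge\kappa\tau\mu/2 .$$

The expected utility on day $d$ is within $M\delta'/2$ of $-\frac M2(1-g_0^\theta(x_d))$. A policy that always plays $v^s$ has record $v^s$ from day 2 onward. Since $\mu\ge2^{-k}$ and $16e<e^4$, the regret averaged over attackers is at least

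$$\frac{M(D-1)\kappa\tau\mu}4-MD\delta'\ge e^{-4k}MD\ge\varepsilon MD.$$

Some fixed attacker forces at least this average. □

**Corollary 5.4.** *Let $\delta=0$. Consider a grid park with $L\ge3$ and $C\sqrt{\log D}\le T\le D^c$. The minimax regret, in the worst case over payoffs, is $MD\exp(-\Theta(\Lambda))$, where $\Lambda=\min\{\sqrt{\log D},\log D/\log T\}$.*

*Proof.* We have $N\le T^3$ and $\log D\le\Lambda(\Lambda+\log T)\le2\log D$. The hypotheses make $\Lambda$ larger than any required constant. Apply Theorem 4.6 with $\log(1/\varepsilon)$ a small multiple of $\Lambda$, and Theorem 5.1(a) with a large multiple. □

### 5.3 Fixed parks

**Theorem 5.5.** *Let $L\ge3$, $T\ge5$ and $\delta\in[0,1]$, with pure deterrence payoffs. For all sufficiently large $D$, every defender has $R_D\ge cM(D^{2/3}+\delta D)$ against some $\delta$-close attacker.*

*Proof.* It suffices to force each term separately.

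Use one pair of targets, with coverages $x_+$ and $x_-$. Let $\gamma=D^{-1/3}$. Population $g^\pm$ puts mass $1/2\pm\gamma$ on the single-site type of $+$, and the rest on that of $-$. All three outcomes have probability bounded away from zero, so each day contributes $O(\gamma^2)$ to the KL divergence between the two games.

For $d_0=\lfloor c_1D^{2/3}\rfloor$ with $c_1$ small, the laws of the first $d_0$ days are therefore within total variation $1/2$. Since $x_++x_-\le1$, we may assume by symmetry that, under $g^+$, the record has $x_+\le1/2$ after $d_0$ days with probability at least $1/4$.

Compare the defender with a policy that always visits $+$. On each day after the first, she loses $M/2$ times

$$\tfrac12\big[\phi(0)+\phi(1)-\phi(x_+)-\phi(x_-)\big]+\gamma\big[\phi(1)-\phi(x_+)+\phi(x_-)-\phi(0)\big].$$

Both brackets are nonnegative. If $x_+\le3/4$ for the rest of the game, the second bracket costs $\Omega(M\gamma D)$. Otherwise, by (1), $x_+$ spends at least $d_0/4-1$ days in $[1/2,3/4]$. By (5), the first bracket is at least $\Delta/4$ on those days. Either way she loses $\Omega(MD^{2/3})$.

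For the second term we use the argument of [3]. The attacker secretly selects one of two routes. From day 2 onward, the poachers stay home if $v_1$ was that route, and otherwise attack with probability $\delta/2$. This is $\delta$-close to always staying home. One of the two selections forces regret at least $M\delta(D-1)/8$. □

## 6 CONCLUSION

We determined the cost of learning to patrol against an arbitrary population of QR poachers, of bounded sensitivity, who remember every patrol. On grid parks with at least three cells and $T\ge\log(1/\varepsilon)+3$, the worst-case horizon for small $\varepsilon$ is $(T/\varepsilon)^{\Theta(\log(1/\varepsilon))}$. Unless play is exponentially long, the behavioral model must be accurate to the reciprocal order. For a fixed park and patrol length, the optimal regret exponent is $2/3$.

Three limitations remain. The final planning step uses exhaustive search. The lower bounds are for pure deterrence, and particular payoffs that reward captures may be easier. Finally, when $L$ is superpolynomial in $T/\varepsilon$, our upper and lower bounds on the horizon differ.

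## REFERENCES

[1] A. Agarwal and W. Brown. 2022. Diversified recommendations for agents with adaptive preferences. In *NeurIPS*. arXiv:2210.07773.

[2] E. Arias-Castro, E. Candès, and M. Davenport. 2013. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59, 1.

[3] R. Arora, O. Dekel, and A. Tewari. 2012. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*.

[4] M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, and A. Marchesi. 2026. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.

[5] W. Brown, J. Schneider, and K. Vodrahalli. 2023. Is learning in games good for the learners? In *NeurIPS*. arXiv:2305.19496.

[6] F. Chierichetti, R. Kumar, and A. Tomkins. 2021. Light RUMs. In *ICML*.

[7] F. Fang, P. Stone, and M. Tambe. 2015. When security games go green: Designing defender strategies to prevent poaching and illegal fishing. In *IJCAI*.

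[8] S. Gholami, A. Yadav, L. Tran-Thanh, B. Dilkina, and M. Tambe. 2019. Don't put all your strategies in one basket: Playing green security games with imperfect prior knowledge. In *AAMAS*.

[9] N. Haghtalab, F. Fang, T. H. Nguyen, A. Sinha, A. Procaccia, and M. Tambe. 2016. Three strategies to success: Learning adversary models in security games. In *IJCAI*.

[10] M. Jerrum, L. Valiant, and V. Vazirani. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

[11] T. H. Nguyen, R. Yang, A. Azaria, S. Kraus, and M. Tambe. 2013. Analyzing the effectiveness of adversary modeling in security games. In *AAAI*.

[12] R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

[13] E. Price and D. Woodruff. 2013. Lower bounds for adaptive sparse recovery. In *SODA*.

[14] T. Ransford. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

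[15] A. Sinha, D. Kar, and M. Tambe. 2016. Learning adversary behavior in security games: A PAC model perspective. In *AAMAS*.

[16] H. Xu, L. Tran-Thanh, and N. Jennings. 2016. Playing repeated security games with no prior knowledge. In *AAMAS*.

[17] R. Yang, B. Ford, M. Tambe, and A. Lemieux. 2014. Adaptive resource allocation for wildlife protection against illegal poachers. In *AAMAS*.

[18] W. Zhang. 2026. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752.
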